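# THE EXACT MINIMAX REGRET OF PREFERENCE OPTIMIZATION FROM LOGGED TOKENS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Direct Preference Optimization (DPO) is extended to a token-level $f$-divergence, its implicit reward acquires an inner term, which off-policy training evaluates at the logged token. This substitution has been studied through its variance. We determine what it costs in the regularized objective. For every generator of the divergence, we compute the exact worst-case regret of the policies that fit the preferences perfectly. It either grows linearly with the horizon or is a horizon-free fraction of the reward range. We then prove that no other per-token score improves on the best generator, except where all are as bad as not training. For the $\alpha$-divergence with $0<\alpha\le1$, the minimax regret is exactly $1-\alpha$ times the reward range, and for Jensen–Shannon it is exactly one half. Both values are attained by the generator that vanishes at zero. The recently proposed canonical generator is asymptotically minimax near the reference policy, but its regret for Hellinger and Jensen–Shannon is unbounded away from it.

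## 1 INTRODUCTION

How good is a policy whose training loss reads only the tokens in the log? For reverse KL, nothing is lost at the population level (Rafailov et al., 2023; 2024). For other token-level $f$-divergences, Anonymous (2027) show that the implicit reward contains an expectation over the next token, called the inner term. Evaluating it at the logged token gives a loss that depends on which generator represents the divergence. They choose the *canonical* generator, whose first two derivatives at $1$ agree, because it minimizes the variance of the estimate near the reference.

That analysis gives no guarantee for the trained policy. It is local, it sums the variances along the response, and it treats the next token as a draw from the current policy, which a logged token is not. It also compares generators only with one another.

We study the regret directly. Averaged under the trained policy itself, the logged score equals the regularizer exactly. A perfect fit therefore encodes its own value correctly, whatever policy produced the data. What it can get wrong is the value of other policies, and we show that this error is governed by one explicit constant.

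Our contributions are the following.

1. **Exact regret of each generator.** We identify when the error accumulates with the horizon and compute the worst-case regret when it does not (Theorem 1).
2. **A minimax theorem.** Among all per-token scores, including discontinuous ones, any nontrivial worst-case guarantee is matched by a generator (Theorem 2). We find the best generator for unrestricted and for small policy drift (Table 1).
3. **Limits of decoding.** For Hellinger, Jensen–Shannon and $0<\alpha<1$, the minimax fraction is unchanged if an increasing score is tuned to the reward range and followed by any decoder with finite lookahead (Theorem 3).

Table 1: **Worst-case regret divided by the reward range.** The reference policy guarantees $1$. The last column restricts token ratios to $[1-\delta,1+\delta]$ and gives the leading term as $\delta\to0$, which the canonical form attains. The other columns are unrestricted.

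| Divergence | Amari | Canonical | Anchored | Minimax | Minimax, small drift |
|---|---|---|---|---|---|
| Reverse KL | $\infty$ | $0$ | $0$ | $0$ | $0$ |
| $\alpha\in(0,1)$ | $\infty$ | $\infty$ | $1-\alpha$ | $1-\alpha$ | $(1-\alpha)^2\delta^2/4$ |
| Squared Hellinger | $\infty$ | $\infty$ | $1/2$ | $1/2$ | $\delta^2/16$ |
| Jensen–Shannon | $\infty$ | $\infty$ | $1/2$ | $1/2$ | $\delta^2/16$ |
| Forward KL | $\infty$ | $\infty$ | undefined | $1$ | $\delta^2/4$ |
| Pearson $\chi^2$ | $\infty$ | $1$ | $1$ | $1$ | $\delta^2/4$ |

## 2 Notation and Background

**Notation.** An *instance* is a finite tree of token prefixes, with a full-support reference policy $\pi_{\rm ref}$ and a reward $r(\tau)$ on its leaves, which are the responses. Its reward range is $R:=\max r-\min r$. Policies have full support, and $u(a|s):=\pi(a|s)/\pi_{\rm ref}(a|s)$ is the token ratio. Along a response, $u_t$ and $p_t$ denote the ratio and the reference probability of the $t$-th token.

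**Regularized objective.** Let $f\in C^2(0,\infty)$ satisfy $f''>0$ and $f(1)=f'(1)=0$. Write $\kappa:=f''(1)$, and let $f(0)$ and $f'(\infty)$ denote the limits, which may be infinite. For $\beta>0$,

$$
\mathcal D(\pi):=\mathbb E_\pi\sum_t D_f\big(\pi(\cdot|s_t)\,\|\,\pi_{\rm ref}(\cdot|s_t)\big),\qquad J(\pi):=\mathbb E_\pi[r]-\beta\,\mathcal D(\pi).
$$

The regret is $\mathrm{Reg}(\pi):=\sup_\rho J(\rho)-J(\pi)$. Our main examples are

$$
f_\alpha(u)=\frac{u^\alpha-\alpha u+\alpha-1}{\alpha(\alpha-1)},\qquad f_{\rm JS}(u)=\tfrac12\Big[u\log u-(u+1)\log\tfrac{u+1}2\Big].
$$

Up to scale, and taking limits where needed, $\alpha=0,\frac12,1,2$ give forward KL, squared Hellinger, reverse KL and Pearson $\chi^2$.

**The logged loss.** All generators $f(u)+c(u-1)$ define the same divergence. With the inner term evaluated at the logged token, the language-model loss of Anonymous (2027, Appendix C.3) gives each token the score

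$$
g_c(u):=\frac{f(u)+c(u-1)}{u}.
$$

The *Amari form* is $c=0$, and their *canonical form* is $c=\kappa$. When $f(0)<\infty$, we call $c=f(0)$ the *anchored form*, since its generator vanishes at zero. For reverse KL, the last two coincide and give $\log u$.

More generally, a *score* is any real function $\phi(u,p)$ with $\phi(1,p)=0$. It may thus depend arbitrarily on the two probabilities of the logged token. It defines

$$
S_\pi(\tau):=\sum_t\phi(u_t,p_t),\qquad \mathcal L(\pi):=-\mathbb E\log\sigma\big(\beta S_\pi(\tau_w)-\beta S_\pi(\tau_l)\big),
$$

where $\sigma$ is the logistic function. Pairs come from any distribution that gives every pair positive probability, and labels follow the Bradley–Terry model with reward $r$.

## 3 The Regret of Learning from Logged Tokens

We describe the minimizers of the loss (Sec. 3.1), compute their worst-case regret (Sec. 3.2), optimize the generator (Sec. 3.3), and then allow a decoder (Sec. 3.4).

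### 3.1 Fitted policies and their values

We say that $\pi$ *fits* an instance if, for some constant $w$,

$$
r(\tau)=w+\beta S_\pi(\tau)\quad\text{for every response }\tau. \tag{1}
$$

The cross-entropy of a pair is smallest exactly when its margin equals its reward difference. Hence, whenever a fit exists, the fits are precisely the global minimizers of $\mathcal L$.

Call a score *regular* if it depends only on $u$, is continuous and strictly increasing, and tends to $-\infty$ at $0$.

**Lemma 1 (Structure of fits).**

*(i) A regular score has exactly one fit on every instance. The score $g_c$ is regular if $c\ge f(0)$ and $f'(0+)=-\infty$.*

*(ii) If $\pi$ satisfies Eq. 1 with the score $g_c$, then $J(\pi)=w$.*

To measure drift, we use a *window* $I\subseteq(0,\infty)$, an interval with $1$ in its interior.

**Definition 1 (Worst-case regret).** Let $\mathcal E_I(\phi)$ be the least $\theta\ge0$ such that $\mathrm{Reg}(\pi)\le\theta R$ for every instance and every fit $\pi$ whose ratios lie in $I$. Set $\mathcal E_I(\phi)=\infty$ if there is no such $\theta$. The *minimax regret* is
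$$\mathcal E_I^\star:=\min\{1,\inf_\phi\mathcal E_I(\phi)\}.$$

The cap reflects the trivial bound $\mathrm{Reg}(\pi_{\rm ref})\le R$. The window is a property of the trained policy, not a constraint imposed during training. Rescaling rewards shows that $\mathcal E_I(\phi)$ does not depend on $\beta$.

### 3.2 The exact worst-case and minimax regret

Both main theorems are stated in terms of

$$
\Lambda_I(c):=\sup_{u\in I,\ v>0,\ v\ne1}\ \frac{v\,g_c(u)-c(u-1)}{f(v)}. \tag{2}
$$

The quotient equals $1$ at $v=u$, so $\Lambda_I(c)\in[1,\infty]$. It bounds the score that a competing policy can collect per unit of divergence it pays.

**Theorem 1 (Regret of a generator).**

*(i) (Accumulation.) Suppose $g_c$ takes positive values in $I$ on both sides of $1$. Then there is $\ell>0$ such that, for every $H$, some instance of depth $H$ with $r\equiv0$ has a fit with ratios in $I$ and regret $\beta\ell H$. In particular, $\mathcal E_I(g_c)=\infty$.*

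*(ii) (No accumulation.) Otherwise, and in particular whenever $\Lambda_I(c)<\infty$,*
$$\mathcal E_I(g_c)=1-\frac1{\Lambda_I(c)}.$$

The bound in (ii) does not involve the horizon, the vocabulary, the reference policy or the logging distribution.

The scores $g_c$ form a one-parameter family that arises from one particular estimator. Nevertheless, no other score needs to be considered.

**Theorem 2 (Minimax theorem).** *For every $f$ and every window $I$,*
$$\mathcal E_I^\star=1-\frac1{\min_c\Lambda_I(c)}.$$
*If this value is below $1$, a score $g_c$ attains it.*

The proof shows that any useful score, after rescaling, lies above some $g_c$ on the relevant ratios. A competitor then collects at least as much from it as from $g_c$. All proofs are in Appendix B.

**Remark 1.** *Suppose Eq. 1 holds only up to an error of range $\varepsilon$. Then $\pi$ fits a reward of range at most $R+\varepsilon$, and the regrets under the two rewards differ by at most $\varepsilon$. For ratios in $I$, this gives $\mathrm{Reg}(\pi)\le\mathcal E_I(\phi)(R+\varepsilon)+\varepsilon$.*

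### 3.3 Which generator is minimax?

**Corollary 1 (Unrestricted drift).** *Let $I=(0,\infty)$.*

*(i) For $f_\alpha$ with $0<\alpha\le1$, $\mathcal E_I^\star=1-\alpha$. For Jensen–Shannon, $\mathcal E_I^\star=\frac12$. The anchored form attains these values and has a unique fit on every instance.*

*(ii) For $0<\alpha<1$ and for Jensen–Shannon, no other shift $c$ is minimax, and the canonical form has $\mathcal E_I=\infty$.*

*(iii) For $\alpha\le0$ and for $\alpha>1$, $\mathcal E_I^\star=1$.*

Thus, for forward KL and Pearson $\chi^2$, no per-token score has a better worst-case guarantee than leaving the reference unchanged. Near the reference the conclusion is different.

**Corollary 2 (Small drift).** *Let $f\in C^3$, $k:=\frac12\big(1+f'''(1)/\kappa\big)$ and $I_\delta:=[1-\delta,1+\delta]$.*

*(i) As $\delta\to0$, both $\mathcal E_{I_\delta}(g_\kappa)$ and $\mathcal E^\star_{I_\delta}$ equal $k^2\delta^2+o(\delta^2)$.*

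*(ii) For $c\ne0$ and every window, $\mathcal E_I(g_c)\ge\min\{1,(1-\kappa/c)^2\}$.*

*(iii) Every positive multiple of the DPO score $\log u$ has $\mathcal E_{I_\delta}\ge\frac43|k|\delta+o(\delta)$.*

The canonical form was derived to minimize a variance within one family. By part (i), it also minimizes regret among all per-token scores, including the leading constant. By parts (ii) and (iii), no other fixed shift has vanishing regret, and retuning the temperature of DPO loses an order when $k\ne0$.

### 3.4 Decoding does not remove the regret

A *decoder with lookahead $h$* chooses a next-token distribution at depth $t$ as an arbitrary function of the current prefix and of the fitted and reference policies at all states of depth at most $t+h$.

**Theorem 3.** *Suppose $G:=f(0)+f'(\infty)<\infty$. There is a function $\eta$, depending only on $f$, with $\eta(x)\to0$ as $x\to\infty$, such that the following holds. For every $R_0>0$, every regular score and every decoder with finite lookahead, some instance with $R\le R_0$ gives the decoded policy regret at least*
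$$\Big(\frac{f(0)}{G}-\eta(R_0/\beta)\Big)R_0.$$

The score and the decoder may depend on $R_0$ and $\beta$. The fraction $f(0)/G$ is $1-\alpha$ for $f_\alpha$ and $\frac12$ for Jensen–Shannon, so the anchored form matches the bound without a decoder.

The proof explains the constant. A fit gives nearly the same value to a rare token offered once and to one offered many times. Securing that token costs $\beta(f(0)+f'(\infty))$ in the first case and only $\beta f'(\infty)$ in the second.

## 4 Worked Examples

Take squared Hellinger, $f(u)=(\sqrt u-1)^2$, and write $s=\sqrt u$. The canonical and anchored scores are

$$g_{1/2}(u)=\tfrac12\big[(1/s-2)^2-1\big],\qquad g_1(u)=2(1-1/s).$$

**The two forms exchange places at ratio four.** For $g<\Lambda$, the maximum of $vg-\Lambda(\sqrt v-1)^2$ over $v$ is $\Lambda g/(\Lambda-g)$. For $g\geq\Lambda$, the supremum is infinite. So, when $g_c$ has the sign of $u-1$ on $I$, Theorem 1 gives

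$$\mathcal E_I(g_c)=\min\Big\{1,\ \sup_{u\in I\setminus\{1\}}\Big[1-\frac1{g_c(u)}+\frac1{c(u-1)}\Big]\Big\}.$$

The bracket is $\frac{(s-1)^2}{(3s-1)(s+1)}$ for the canonical form and $\frac s{2(s+1)}$ for the anchored form. The canonical score is positive for $u<1/9$, which puts wider windows in case (i) of Theorem 1.

| Window | $[\frac12,2]$ | $[\frac14,4]$ | $[\frac16,6]$ | $[\frac1{10},10]$ | $(0,\infty)$ |
|---|---|---|---|---|---|
| Canonical | $0.045$ | $1/3$ | $1$ | $\infty$ | $\infty$ |
| Anchored | $0.293$ | $1/3$ | $0.355$ | $0.380$ | $1/2$ |

**Every canonical fit can reverse the preference.** Take two tokens with a uniform reference and reward gap $R\ge\beta$. If $u$ is the ratio of the better token, a fit solves
$$g_{1/2}(u)-g_{1/2}(2-u)=R/\beta.$$
A solution exists, because the left side is $0$ at $u=1$ and tends to $+\infty$ as $u\to0$. Since $g_{1/2}\ge-\frac12$, every solution has $(1/s-2)^2\ge2$. Together with $u<2$, this forces $1/s\ge2+\sqrt2$.

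Every global minimizer therefore gives the better token probability below $5\%$. At $\beta=0.1$, a preference probability of $52.5\%$ is enough for this to happen. The anchored score is increasing, so its fit favors the better token.

## 5 Conclusion

We computed the exact worst-case cost of restricting a preference loss to logged tokens. The generator $u\log u$ is both canonical and anchored. For Hellinger, Jensen–Shannon and $0<\alpha<1$, the two conditions separate: the first is asymptotically minimax for small drift, and the second is minimax for unrestricted drift.

These results concern global minimizers of the population loss over all policies. They do not contradict the empirical gains of the canonical form, since gradient descent need not reach such a minimizer. Two questions remain open. One is which minimizer training selects when there are several. The other is how the minimax value changes under stochastic transitions.

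## REFERENCES

Anonymous. Variance-reduced off-policy preference optimization via regularizer correction. Submitted to ICLR, 2027.

A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance*, 17(3), 2007.

Y. Chow, O. Nachum, and M. Ghavamzadeh. Path consistency learning in Tsallis entropy regularized MDPs. *ICML*, 2018.

H. Föllmer and A. Schied. Convex measures of risk and trading constraints. *Finance and Stochastics*, 6(4), 2002.

I. Pipano, S. Sabach, K. Asadi, and M. Ghavamzadeh. Displacement-resistant extensions of DPO with nonconvex $f$-divergences. arXiv:2602.06788, 2026.

R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning, and C. Finn. Direct preference optimization: Your language model is secretly a reward model. *NeurIPS*, 2023.

R. Rafailov, J. Hejna, R. Park, and C. Finn. From $r$ to $Q^*$: Your language model is secretly a Q-function. *COLM*, 2024.

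I. Sason and S. Verdú. $f$-divergence inequalities. *IEEE Transactions on Information Theory*, 62(11), 2016.

F. Topsøe. Bounds for entropy and divergence for distributions over a two-element set. *Journal of Inequalities in Pure and Applied Mathematics*, 2(2), 2001.

C. Wang, Y. Jiang, C. Yang, H. Liu, and Y. Chen. Beyond reverse KL: Generalizing direct preference optimization with diverse divergence constraints. *ICLR*, 2024.

D. Wu, C. Shi, J. Yang, and C. Shen. $f$-divergence regularized RLHF: Two tales of sampling and unified analyses. arXiv:2605.06977, 2026.

H. Xu, L. Jiang, J. Li, Z. Yang, Z. Wang, V. W. K. Chan, and X. Zhan. Offline RL with no OOD actions: In-sample learning via implicit value regularization. *ICLR*, 2023.

J. Yao, R. Wang, H. Bai, and T. Zhang. Future-KL regularized GRPO: Process-level credit assignment from $f$-divergence regularization. arXiv:2601.10201, 2026.

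L. Zhu, Z. Chen, M. Schlegel, and M. White. Generalized Munchausen reinforcement learning using Tsallis KL divergence. arXiv:2301.11476, 2023.

## A Related Work

**Preference optimization with $f$-divergences.** The closest work is Anonymous (2027), from which we take the logged loss, the idea of choosing the shift $c$, and the canonical form. Wang et al. (2024) and Pipano et al. (2026) regularize whole responses, so no inner term arises. Wu et al. (2026) and Yao et al. (2026) sample online. We know of no earlier regret bound for the logged loss beyond reverse KL, where the telescoping argument of Rafailov et al. (2024) gives zero regret.

**Regularized reinforcement learning.** Xu et al. (2023) meet the same inner term in offline RL. They observe that it is constant for KL and approximate it by a constant for $\chi^2$. Chow et al. (2018) bound the suboptimality of policies satisfying a different consistency equation, for sparse Tsallis entropy, with a bound that grows with the effective horizon. The anchored $\alpha$-generator is, up to scale, the classical generator of Tsallis relative entropy, and deformed logarithms appear as per-step terms in Zhu et al. (2023). Our contribution concerning this generator is its minimax optimality.

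**Risk measures and divergence inequalities.** Eq. 3 below has the form of a shortfall risk (Föllmer & Schied, 2002), whereas the exact regularized backup is an optimized certainty equivalent (Ben-Tal & Teboulle, 2007). Lemma 2 adapts the functional domination method of Sason & Verdú (2016), including its use of a rare symbol to prove sharpness.

## B PROOFS FOR SEC. 3

Throughout, we rescale rewards so that $\beta=1$.

### B.1 Proof of Lemma 1 (Structure of fits)

*Proof.* **Step 1: Backward recursion.** Taking partial sums in Eq. 1 shows that $\pi$ fits if and only if some function $W$ on the tree equals $r$ on the leaves and satisfies $W(sa)-W(s)=\phi(u(a|s))$. For a regular score, normalization of $\pi(\cdot|s)$ reads

$$\sum_a\pi_{\rm ref}(a|s)\,\phi^{-1}\big(W(sa)-W(s)\big)=1. \tag{3}$$

On its domain $W(s)>\max_aW(sa)-\phi(\infty)$, the left side decreases continuously and strictly from $\infty$ to $0$. Backward induction therefore determines $W$ and $\pi$ uniquely.

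**Step 2: Regularity of $g_c$.** Let $F(u):=ug_c(u)$. Strict convexity gives $uF'(u)-F(u)>-F(0)=c-f(0)\ge0$. Hence $g_c'>0$ and $g_c<F'=f'+c$. The latter bound tends to $-\infty$ at $0$.

**Step 3: The value of a fit.** At each state,
$$\sum_a\pi(a|s)\,g_c(u_a)=\sum_a\pi_{\rm ref}(a|s)\big[f(u_a)+c(u_a-1)\big]=D_f\big(\pi(\cdot|s)\,\|\,\pi_{\rm ref}(\cdot|s)\big).$$
Thus $\mathbb E_\pi S_\pi=\mathcal D(\pi)$, and averaging Eq. 1 under $\pi$ gives $J(\pi)=w$. □

### B.2 One-step tests and their amplification

A *step* $(p,u)$ consists of a full-support distribution $p$ on a finite token set and ratios $u_a\in I$ with $\mathbb E_pu=1$. It is *nontrivial* if $u\not\equiv1$. A *test* $(p,u,v)$ adds competitor ratios $v_a>0$ with $\mathbb E_pv=1$. Its *gain* and *cost* are

$$m:=\sum_ap_av_a\phi(u_a,p_a),\qquad d:=\sum_ap_af(v_a).$$

The *own* gain and cost of a step are those with $v=u$. A nontrivial step has positive own cost.

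**Lemma 2.**

*(a) If $\Lambda_I(c)<\infty$, then every test satisfies $\mathbb E_p[vg_c(u)]\le\Lambda_I(c)\,d$. Moreover, $g_c(u)\le c(u-1)$ on $I$, or equivalently $f(u)\le c(u-1)^2$.*

*(b) If $0<\lambda<\Lambda_I(c)$, then some test with rational $p$ and $u$ satisfies $\mathbb E_p[vg_c(u)]>\lambda d$.*

*Proof.* (a) By continuity, $vg_c(u)-c(u-1)\le\Lambda_I(c)f(v)$ also holds at $v=1$. Averaging under $p$ gives the first claim, and setting $v=1$ gives the second.

(b) Choose $u_0\in I$ and $v_0>0$ with $v_0g_c(u_0)-c(u_0-1)>\lambda f(v_0)$. By continuity, $u_0$ can be taken rational. Let $p=(\epsilon,1-\epsilon)$ with $\epsilon$ small and rational, and give the first token the ratios $u_0$ and $v_0$. The second token then has ratios $1-\epsilon(u_0-1)+O(\epsilon^2)\in I$ and $1+O(\epsilon)$. Since $g_c(1)=0$ and $g_c'(1)=c$,

$$\mathbb E_p[vg_c(u)]=\epsilon\big[v_0g_c(u_0)-c(u_0-1)\big]+O(\epsilon^2),\qquad d=\epsilon f(v_0)+O(\epsilon^2).\qquad\square$$

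**Lemma 3 (Amplification).** *Let $\phi$ be any score, and let a nontrivial step have own gain $m'$ and own cost $d'$. If $m'\le0$, then $\mathcal E_I(\phi)\ge1$. If $m'>0$, then every test with gain $m>0$ and cost $d$ gives*
$$\mathcal E_I(\phi)\ge1-\frac dm\cdot\frac{m'}{d'}.$$

*Proof.* **Step 1: A stopped walk.** Fix a test, a large integer $L$ and an interval $B\ni0$. Build a tree by repeating the step $(p,u)$ until the running score $X_t$ leaves $B$ or $t=L^2$. Call this time $\nu$, and give each leaf the reward $X_\nu$. The policy with ratios $u$ fits this tree with $w=0$.

Under the policy with ratios $v$, the process $X$ is a random walk with bounded increments of mean $m$. Wald's identity gives $\mathbb EX_\nu=m\,\mathbb E\nu$, and the value of this policy is $\mathbb EX_\nu-d\,\mathbb E\nu$.

If $m>0$, take $B=(-\sqrt L,L)$. By the strong law, $\inf_tX_t>-\infty$ and $X_t/t\to m$ almost surely. The walk therefore exits at the top with probability tending to one. Hence $\mathbb EX_\nu=L+o(L)$, and the value is $(1-d/m)L+o(L)$.

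If $m<0$, take $B=(-L,\sqrt L)$. By the same argument, the value is at most $-L+o(L)$.

**Step 2: Joining two trees.** Let $T_1$ and $T_2$ have fits with $w=0$, and let all their rewards lie in one interval of length $L+o(L)$. Suppose some policy on $T_1$ has value at least $xL+o(L)$, while the fit on $T_2$ has value at most $-yL+o(L)$. Either tree may be a single leaf of reward zero.

Join them under a root with reference probabilities $(\epsilon,1-\epsilon)$. Using ratio $1$ at the root extends the two fits to a fit of the joined tree, with value at most
$$-(1-\epsilon)yL+\epsilon\max r+o(L).$$
A competitor exchanges the two root probabilities, at a cost independent of $L$. It follows the good policy on $T_1$ and the reference on $T_2$, and obtains at least
$$(1-\epsilon)xL+\epsilon\min r+o(L).$$
Letting $L\to\infty$ and then $\epsilon\to0$ gives $\mathcal E_I(\phi)\ge x+y$.

**Step 3: The three cases.** If $m'<0$, apply Step 1 to the given step with $v=u$, and use $x=0$ and $y=1$.

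If $m'=0$, use the given step with $v=u$ and $B=(-L,L)$. Let $\varsigma^2$ be the variance of an increment. Then $\mathbb EX_\nu=0$ and $\mathbb EX_\nu^2=\varsigma^2\mathbb E\nu$, while $\nu+X_\nu^2\ge L^2$ on every path. The fit has value at most $-d'L^2/(1+\varsigma^2)$, although all rewards are $O(L)$. Hence $\mathcal E_I(\phi)=\infty$.

If $m'>0$, put $a:=d/m$ and $b:=d'/m'$. We may assume $a<b$, since the claim is otherwise trivial. Steps 1 and 2 allow $x=(1-a)_+$ and $y=(b-1)_+$. If $b\le1$, then $x=1-a\ge1-a/b$. If $b>1$, then $x+y\ge b-a\ge1-a/b$. □

### B.3 Proof of Theorem 1 (Regret of a generator)

*Proof.* **Step 1: Accumulation.** Since $g_c(1)=0$, the intermediate value theorem gives $u_-<1<u_+$ in $I$ with $g_c(u_-)=g_c(u_+)=\ell>0$. Repeat the step with these ratios and reference probabilities

$$(p_-,p_+)=\frac{(u_+-1,\ 1-u_-)}{u_+-u_-} \tag{4}$$

to depth $H$. Every response has score $\ell H$, so the policy fits $r\equiv0$ with $w=-\ell H$. The optimal value is zero, and Lemma 1(ii) proves (i).

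**Step 2: Upper bound.** If $\Lambda:=\Lambda_I(c)$ is finite, Lemma 2(a) gives $c>0$ and $g_c<0$ on $I\cap(0,1)$, so case (ii) applies.

In case (ii), $g_c\le0$ on one side of $1$ within $I$. Each state has a token with $u\le1$ and a token with $u\ge1$. Hence some response has $S_\pi\le0$, and $J(\pi)=w\ge\min r$. This gives $\mathrm{Reg}(\pi)\le R$, which is the upper bound when $\Lambda=\infty$.

When $\Lambda<\infty$, apply Lemma 2(a) at every state to obtain $\mathbb E_\rho S_\pi\le\Lambda\,\mathcal D(\rho)$ for every policy $\rho$. Therefore

$$J(\rho)-J(\pi)=\mathbb E_\rho S_\pi-\mathcal D(\rho)\le\Big(1-\frac1\Lambda\Big)\big(\mathbb E_\rho r-w\big)\le\Big(1-\frac1\Lambda\Big)R.$$

**Step 3: Lower bound.** For $g_c$, every step has $m'=d'$. For $0<\lambda<\Lambda$, Lemma 2(b) supplies a test with $m>\lambda d\ge0$. Lemma 3 gives $\mathcal E_I(g_c)\ge1-1/\lambda$. Let $\lambda\uparrow\Lambda$. □

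### B.4 Proof of Theorem 2 (Minimax theorem)

*Proof.* Theorem 1 gives $\mathcal E_I^\star\le1-1/\inf_c\Lambda_I(c)$. For the converse, fix $0<\lambda<\inf_c\Lambda_I(c)$ and a score $\phi$ with $\mathcal E_I(\phi)<1$.

**Step 1: Finitely many tests cover every shift.** Say that a test *covers* $c$ if $\mathbb E_p[vg_c(u)]>\lambda d$. The left side is affine in $c$, with slope $\mathbb E_p[v(1-1/u)]$, so each test covers an open set.

Take any nontrivial rational step on two tokens. Concentrating the competitor near one token or the other gives slopes of both signs. These two tests cover all $c$ outside a compact interval. By Lemma 2(b) and compactness, finitely many further tests with rational $p$ and $u$ cover the rest. Call the resulting finite family $\mathcal F$.

**Step 2: Removing the dependence on $p$.** Let $U$ be the finite set of ratios $u_a$ occurring in $\mathcal F$. For each pair $u_-<1<u_+$ in $U$, form the step of Eq. 4. Call this nonempty finite family $\mathcal P$.

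Let $N$ be a common denominator of all reference probabilities in $\mathcal F$ and $\mathcal P$. Split every token into copies of reference probability $1/N$, keeping its ratios. This changes neither $d$ nor $\mathbb E_p[vg_c(u)]$. On all these steps, the score is now the single function $\varphi(u):=\phi(u,1/N)$.

**Step 3: The score dominates a generator.** By Lemma 3, every step in $\mathcal P$ has $m'>0$. Let $b:=\max_{\mathcal P}d'/m'$ and $\psi(u):=b\,u\varphi(u)-f(u)$. For the step with ratios $u_\pm$, the inequality $bm'-d'\ge0$ reads

$$\frac{\psi(u_+)}{u_+-1}\ \ge\ \frac{\psi(u_-)}{u_--1}.$$

Choose $c$ between the largest right side and the smallest left side. Since $\psi(1)=0$, we obtain $\psi(u)\ge c(u-1)$ on $U$. That is, $b\varphi\ge g_c$ on $U$.

**Step 4: The lower bound.** Some test in $\mathcal F$ covers this $c$. Its gain under $\phi$ satisfies $bm>\lambda d\ge0$. Apply Lemma 3 to this test and the step attaining $b$. It gives
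$$\mathcal E_I(\phi)\ge1-\frac d{mb}\ge1-\frac1\lambda.$$
Let $\lambda\uparrow\inf_c\Lambda_I(c)$.

**Step 5: Attainment.** The function $\Lambda_I$ is a supremum of affine functions, so it is lower semicontinuous. By Lemma 2(a) and the first two tests of Step 1, it tends to infinity as $|c|\to\infty$. Its infimum is therefore attained. □

### B.5 Proof of Corollary 1 (Unrestricted drift)

*Proof.* **Step 1: Two necessary conditions.** Suppose $\Lambda_I(c)<\infty$. Letting $u\to0$ in Lemma 2(a) gives $c\ge f(0)$. If $f'(\infty)<\infty$, letting $v\to\infty$ and then $u\to\infty$ in Eq. 2 gives

$$\Lambda_I(c)\ge1+\frac c{f'(\infty)}\ge1+\frac{f(0)}{f'(\infty)}. \tag{5}$$

The last inequality is strict unless $c=f(0)$.

**Step 2: The range $0<\alpha\le1$.** For $\alpha<1$, we have $f(0)=1/\alpha$ and $f'(\infty)=1/(1-\alpha)$, so Eq. 5 gives $\Lambda_I(c)\ge1/\alpha$. For $c=1/\alpha$,

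$$vg_c(u)-c(u-1)=\frac1\alpha\Big[\frac{v(1-u^{\alpha-1})}{1-\alpha}-(u-1)\Big].$$

Put $q:=1/(2-\alpha)\in[\alpha,1)$. The bracket is concave in $u$ and is maximized at $u=v^q$, where it equals $(1-q)f_q(v)/(1-\alpha)$. The quantity
$$(1-a)f_a(v)=v-1-\int_1^vt^{a-1}\,dt$$
is nonincreasing in $a\in(0,1)$. Hence the bracket is at most $f_\alpha(v)$, and $\Lambda_I(1/\alpha)=1/\alpha$.

For $\alpha=1$, we have $\max_u[v\log u-(u-1)]=f_1(v)$, so $\Lambda_I(1)=1$.

**Step 3: Jensen–Shannon.** Here $c:=f(0)=f'(\infty)=\frac12\log2$, so Eq. 5 gives the lower bound $2$. Put $z:=u/(1+u)$ and let $h_2$ be the binary entropy in bits. Then $f(u)=c(1+u)(1-h_2(z))$.

Topsøe (2001) proves that $4z(1-z)\le h_2(z)\le(4z(1-z))^{1/\log4}$, and the upper bound is at most $2\sqrt{z(1-z)}$. Thus

$$c(\sqrt u-1)^2\le f(u)\le c\,\frac{(u-1)^2}{u+1}.$$

The right inequality gives $g_c(u)\le2c(u-1)/(u+1)$. Completing the square and using the left inequality,

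$$vg_c(u)-c(u-1)\le2c(\sqrt v-1)^2-c\,\frac{(2\sqrt v-u-1)^2}{u+1}\le2f(v).$$

So $\Lambda_I(c)=2$. Theorems 1 and 2 and Lemma 1(i) now give (i), and Step 1 gives the uniqueness in (ii).

For the rest of (ii), note that $\kappa<f(0)$, since $1<1/\alpha$ and $\frac14<\frac12\log2$. Then $g_\kappa$ is positive near $0$ and on $(1,\infty)$, so Theorem 1(i) applies.

**Step 4: The remaining $\alpha$.** If $\alpha\le0$, then $f(0)=\infty$, and Step 1 gives $\Lambda_I\equiv\infty$. If $\alpha>1$, take $u=Kv$ and $v\to\infty$ in Eq. 2. The quotient tends to $K^{\alpha-1}$, which is unbounded in $K$. This proves (iii).

The other unrestricted entries of Table 1 follow from Theorem 1. Indeed, for $c\ge0$, case (i) of that theorem holds exactly when $c<f(0)$. □

### B.6 Proof of Corollary 2 (Small drift)

*Proof.* Scale $f$ and $c$ together so that $\kappa=1$. Write $x:=u-1$ and $z:=u-v$. The numerator in Eq. 2 is $P_c=f(u)-zg_c(u)$. Define
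$$e(u):=f'(u)-g_1(u),\qquad B(v,u):=f(v)-f(u)-f'(u)(v-u).$$
Then

$$P_1-f(v)=z\,e(u)-B(v,u),\qquad P_c=P_1-(c-1)\frac{zx}u. \tag{6}$$

Taylor expansion of $u\,e(u)=uf'(u)-f(u)-x$ gives $e(u)=kx^2+o(x^2)$. All estimates below are uniform over $|x|\le\delta$.

**Step 1: Upper bound for $c=1$.** Only pairs with $P_1>f(v)$ matter. For them, $x\ne0$, $z\ne0$, and $B(v,u)/|z|<|e(u)|=O(\delta^2)$.

By convexity, $B(v,u)/|z|$ increases as $v$ moves away from $u$. At $|z|=\delta$ it equals $(\frac12+o(1))\delta$. Thus $|z|<\delta$ for small $\delta$, and $B(v,u)=(\frac12+o(1))z^2$. It follows that $|z|=O(x^2)$ and $f(v)=(\frac12+o(1))x^2$.

Maximizing the quadratic in $z$ in Eq. 6 gives $P_1-f(v)\le(\frac12+o(1))e(u)^2$. Hence $\Lambda_{I_\delta}(1)\le1+k^2\delta^2+o(\delta^2)$.

**Step 2: Lower bound for every $c$.** Take $x=\pm\delta$ and $z=kx^2$. For both signs, Eq. 6 gives $P_1/f(v)=1+k^2\delta^2+o(\delta^2)$. The product $zx$ changes sign with $x$, so for each $c$ one of the two choices has $P_c\ge P_1$. Theorems 1 and 2 give (i).

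**Step 3: Other fixed shifts.** Put $v=1+y$ and $u=1+ty$, and let $y\to0$. The quotient in Eq. 2 tends to $2ct-(2c-1)t^2$. Its supremum over $t\in\mathbb R$ is $c^2/(2c-1)$ if $c>\frac12$ and is infinite otherwise. Theorem 1 gives (ii).

**Step 4: DPO.** For $\phi=\lambda\log u$, use the two-token step from Lemma 2(b) with $u_0=v_0=1+x$. As $\epsilon\to0$, its ratio of own cost to own gain tends to
$$\frac{f(1+x)}{\lambda f_1(1+x)}=\frac1\lambda\Big(1+\frac23kx+o(x)\Big).$$
Of the two choices $x=\pm\delta$, use the one with the smaller ratio as the test in Lemma 3 and the other as the step. The factor $\lambda$ cancels, which gives (iii). □

### B.7 Proof of Theorem 3 (Decoding)

*Proof.* Convexity gives $0\le f(u)\le f(0)+f'(\infty)u$. Hence $D_f\le G$, and $(x,y)\mapsto yf(x/y)$ extends continuously to $[0,1]^2$.

**Step 1: Ladders.** A *gate* is a state with a rare token of reference probability $p$ and one common token. An *$(n,M)$-ladder* has $n$ stages, each consisting of up to $M$ successive gates. The rare token passes the stage. The common token moves to the next gate of that stage or, at the last gate, ends the response with reward $0$. Passing all $n$ stages gives reward $nG$.

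**Step 2: The fit ignores $M$ as $p\to0$.** Let $W$ be as in Eq. 3. Suppose its values at the rare and common children of a gate converge to $x$ and $y$. We claim that its value at the gate converges to $\max\{y,\ x-\phi(\infty)\}$.

Let $u_{\rm r}$ and $u_{\rm c}$ be the two fitted ratios. At the gate,
$$W=x-\phi(u_{\rm r})+o(1)=y-\phi(u_{\rm c})+o(1).$$
Since $u_{\rm c}\le1/(1-p)$, the lower limit of $W$ is at least the claimed maximum.

Every sequence $p\to0$ has a subsequence on which $u_{\rm r}$ is either bounded or tends to infinity. In the first case, $u_{\rm c}\to1$ and $W\to y$. In the second, $W\to x-\phi(\infty)$. This proves the claim.

By induction over gates and stages, $W$ at the root of the ladder tends to $n(G-\phi(\infty))_+$, for every fixed $M$.

**Step 3: The optimal value depends on $M$.** Choosing the rare token with probability $q$ has a cost that converges, uniformly in $q\in[0,1]$, to
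$$C(q):=qf'(\infty)+f(1-q).$$
The optimal value of a fixed ladder therefore converges to its optimal value under the cost $C$.

For large $M$, use $q=M^{-1/2}$ at every gate. Each stage is passed with probability at least $1-e^{-\sqrt M}$. Its expected cost is at most $C(q)/q$, which tends to $f'(\infty)$ because $f'(1)=0$. The limiting optimal value is thus at least $nf(0)-o(1)$ as $M\to\infty$.

For $M=1$, the limiting optimal value is $V_n:=T^n(nG)$, where $T(V):=\max_q[qV-C(q)]\in[0,V]$. Fix $\epsilon\in(0,G)$. Since $C(1)=G$, there is $q_0<1$ with $C\ge G-\epsilon$ on $[q_0,1]$. Considering $q\le q_0$ and $q\ge q_0$ separately gives
$$T(V)\le V-G+\epsilon\quad\text{whenever }V\ge G/(1-q_0).$$
Hence $V_n\le\max\{G/(1-q_0),\,n\epsilon\}$. So $V_n=o(n)$, and this sequence depends only on $f$.

**Step 4: Hiding the good ladder.** For large $R_0$, let $n:=\lfloor(R_0-1)/G\rfloor$. Choose $M$ large and then $p$ small, so that three conditions hold:

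- The $(n,M)$-ladder has optimal value at least $nf(0)-1$.
- The $(n,1)$-ladder has optimal value at most $V_n+1$.
- Their root values of $W$ differ by at most $1$.

Shift all rewards of the second ladder by a constant of size at most $1$, so that the two root values of $W$ agree.

Create a root with $n$ tokens of equal reference probability. Follow each token by $h$ single-token states, where $h$ is the lookahead, and then by a ladder. One ladder is of the first kind and the others are of the second. The reward range is at most $nG+1\le R_0$.

All $n$ branches have the same value of $W$. The unique fit therefore equals the reference through depth $h$, wherever the good ladder is placed, and the decoder's distribution at the root does not depend on that placement. Place the good ladder behind a token to which the decoder gives probability at most $1/n$.

The decoded policy then has value at most $G+V_n+2$. The optimal value is at least $nf(0)-1-G$, since any choice at the root costs at most $G$. The regret is therefore at least
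$$nf(0)-V_n-2G-3=\Big(\frac{f(0)}G-o(1)\Big)R_0,$$
where the $o(1)$ term depends only on $f$ and $R_0$. □
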